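# Invariant Estimation of the Infinite-dimensional Mahalanobis Distance with Applications to Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance norm extends the Mahalanobis distance to infinite dimensions and is invariant under all invertible bounded operators. Its regularized sample versions are not. In this work we ask how much of this invariance a consistent estimator can keep. For the invertible elements of a von Neumann algebra we give a complete answer, which follows the Murray–von Neumann classification. An invariant estimator consistent for all sub-Gaussian laws exists if and only if the algebra is finite. For laws of finite kurtosis the condition is that the algebra be finite of type I, and for laws of finite fourth moment that it be finite-dimensional. The estimators are explicit, and the impossibility results hold for all Borel estimators. We also show that a single operator with chaotic dynamics can rule out consistency. For time series, invariance under time-varying gains and invariance under time-invariant filters are each attainable, but not together. No consistent estimator on $L^2[0,1]$ is invariant under even one non-trivial time warp.

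## 1 Introduction

For a random vector in $\mathbb R^d$ with mean $\mathfrak m$ and invertible covariance matrix $\Sigma$, the distance of Mahalanobis (1936) is
$$d_M(x)=\sqrt{(x-\mathfrak m)^T\Sigma^{-1}(x-\mathfrak m)}.$$
Its sample version is consistent, and it does not change when one invertible matrix is applied to $x$ and to all observations. An anomaly score built on it therefore does not depend on how the sensors were calibrated.

In this article we study whether these two properties can coexist on a separable Hilbert space $V$. The role of $d_M$ is then played by the variance norm (Shao et al., 2023; Zozoulenko et al., 2025),
$$\|x\|_{\mu\text{-cov}}:=\sup\{f(x): f\in V^*,\ \operatorname{Var}_\mu(f)\le1\}\in[0,\infty],\qquad d_M(x;\mu):=\|x-\mathfrak m\|_{\mu\text{-cov}},$$
where $\mu$ is a law with finite second moment.

### 1.1 Previous Work on Invariance

Functional Mahalanobis distances have been defined by spectral truncation (Galeano et al., 2015) and by Tikhonov regularization (Berrendero et al., 2020). The latter authors proved invariance under isometries. Zozoulenko et al. (2025) showed that the unregularized variance norm is invariant under every invertible bounded operator. They also proved that, for fixed regularization, the empirical Tikhonov norm converges to its population counterpart.

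Full affine invariance is known to be degenerate when the dimension exceeds the sample size, because any two samples in general position are affinely equivalent (Tyler, 2010; Pires and Branco, 2024). This explains the observation of Zozoulenko et al. (2025, Section 4.1) that $N$ linearly independent corpus points are all at mutual distance $\sqrt{2N}$. High-dimensional procedures therefore use smaller groups, such as coordinate rescalings (Srivastava and Du, 2008). In finite dimensions, the sample size needed for likelihood estimation in Gaussian models with a group structure has an algebraic theory (Andersson, 1975; Améndola et al., 2021).

### 1.2 Limitations of the Current Theory

The invariance theorem and the consistency theorem above concern different quantities. The unregularized empirical norm is invariant, but it is infinite outside the span of the centred sample. Regularization removes this defect by adding a multiple of the identity to the covariance operator, which ties the estimator to one inner product.

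Many natural transformations of time series are not isometries, yet form groups much smaller than the full linear group. Examples are gains, filters and time warps. To our knowledge, no criterion has been given for when such a group admits a consistent invariant estimator.

### 1.3 Overview of Results and Contributions

Our main result, Theorem 2.3, treats the group of invertible elements of an arbitrary von Neumann algebra $\mathcal A$. The answer depends on the tails of the data.

| Consistency for all laws that are | is compatible with invariance exactly when $\mathcal A$ is |
|---|---|
| Gaussian, or sub-Gaussian | finite |
| of finite kurtosis | finite of type I |
| bounded, or of finite fourth moment | finite-dimensional |

For the positive results we measure the regularization error by a leverage score. In a finite algebra the leverages of a sample sum to at most one, whatever the dimension of $V$. This lets us choose the regularization level without knowing the law.

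The negative results use Baire category. The first of them, Theorem 4.1, applies to arbitrary groups. It implies that the multiples of orthogonal operators form a maximal group admitting a consistent invariant estimator. In this sense the isometric invariance of Berrendero et al. (2020) cannot be improved for estimators, apart from scaling.

### 1.4 Organization of the Paper

Section 2 states the classification and develops leverage scores. Section 3 constructs the estimators and proves their consistency. Section 4 proves the impossibility results. Section 5 applies the theory to time series.

## 2 Theoretical Foundations of Invariant Estimation

Throughout, $V$ is a separable Hilbert space. We take it to be complex when a von Neumann algebra acts on it. All probabilistic notions refer to the underlying real space, and $V^*$ denotes the continuous real-linear functionals.

We use the following fact from Zozoulenko et al. (2025, Section 2.2). If $y\sim\mu$ is centred and $t=\|x\|_{\mu\text{-cov}}<\infty$, then some $k$ in the $L^2(\mu)$-closure of $V^*$ satisfies
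$$x=\mathrm E[k(y)y],\qquad \mathrm E\,k(y)^2=t^2.\tag{1}$$

### 2.1 Estimators, Laws and Algebras

**Definition 2.1.** An *estimator* is a sequence of Borel maps $T_N:V\times V^N\to[0,\infty]$. It is *invariant* under a group $G$ of invertible bounded operators if
$$T_N(gx;gx_1,\dots,gx_N)=T_N(x;x_1,\dots,x_N)$$
for all $g\in G$ and all arguments. It is *consistent* on a class $\mathcal P$ if, for every $\mu\in\mathcal P$ and $x\in V$, we have $T_N(x;X_1,\dots,X_N)\to\|x\|_{\mu\text{-cov}}$ in probability in $[0,\infty]$. Here the $X_i\sim\mu$ are i.i.d.

**Definition 2.2.** Let $X\sim\mu$ have mean $\mathfrak m$ and finite second moment. We write

- $\mu\in\mathcal P_{\rm sg}$ if there is $\beta$ with $\mathrm E e^{f(X-\mathfrak m)}\le e^{\beta^2\operatorname{Var}_\mu(f)}$ for all $f\in V^*$;
- $\mu\in\mathcal P_{\rm kurt}$ if there is $\kappa$ with $\mathrm E f(X-\mathfrak m)^4\le\kappa\operatorname{Var}_\mu(f)^2$ for all $f\in V^*$, in which case $\mu$ has *kurtosis at most $\kappa$*;
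- $\mu\in\mathcal P_4$ if $\mathrm E\|X\|^4<\infty$.

The constants depend on $\mu$ and are unknown to the estimator. The first two conditions pass to bounded linear images with the same constants. The classes are nested, $\mathcal P_{\rm sg}\subset\mathcal P_{\rm kurt}\subset\mathcal P_4$. For the second inclusion, expand in an orthonormal basis and use Cauchy–Schwarz to get
$$\mathrm E\|X-\mathfrak m\|^4\le\kappa\,(\mathrm E\|X-\mathfrak m\|^2)^2.\tag{2}$$

A von Neumann algebra $\mathcal A$ on $V$ is a weakly closed algebra of bounded operators that contains the identity and is closed under adjoints. We write $\mathcal A^\times$ for its group of invertible elements, and recall some standard facts (Takesaki, 1979, Chapters IV–V).

The algebra is *finite* if every isometry in it is unitary. Since $V$ is separable, this is equivalent to the existence of a faithful normal tracial state. A finite algebra splits into two central summands. The summand of *type I* is a direct sum of algebras $L^\infty(\Omega_k;M_k(\mathbb C))$, $k\ge1$. The other summand is of *type II$_1$*. An algebra of type II$_1$ has no minimal projections, and its non-zero corners $p\mathcal Ap$ are of type II$_1$. For every $k$ it is isomorphic to $M_k(\mathbb C)\otimes\mathcal B$ with $\mathcal B$ of type II$_1$.

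**Theorem 2.3.** *Let $\mathcal A$ be a von Neumann algebra on $V$. There is an $\mathcal A^\times$-invariant estimator that is consistent*

*(i) on $\mathcal P_{\rm sg}$ if and only if $\mathcal A$ is finite;*

*(ii) on $\mathcal P_{\rm kurt}$ if and only if $\mathcal A$ is finite of type I;*

*(iii) on $\mathcal P_4$ if and only if $\mathcal A$ is finite-dimensional.*

*The conditions remain necessary if consistency is required only for centred laws that are Gaussian in (i), of kurtosis at most $9$ in (ii), and supported in the unit ball in (iii).*

The proof is completed at the end of Section 4.

### 2.2 Leverage Scores

For the rest of this section, $\mathcal A$ has a faithful normal tracial state $\tau$. Let $L^p$ be the space of affiliated operators with $\|u\|_p:=\tau(|u|^p)^{1/p}<\infty$. For $u\in L^2$ put
$$\varphi(u):=\tau\big(u^*u(1+u^*u)^{-1}\big)=\int_0^1\frac{s_t(u)^2}{1+s_t(u)^2}\,dt,$$
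where $s_t(u)$ are the generalized singular values (Fack and Kosaki, 1986). For contractions $a,b\in\mathcal A$ and projections $p,q\in\mathcal A$,
$$\varphi(aub)\le\varphi(u),\qquad \|u\|_2^2\le\varphi(u)+\|u\|_4^4,\qquad \varphi(u)\le\|puq\|_2^2+\tau(1-p)+\tau(1-q).\tag{3}$$
These follow respectively from $s_t(aub)\le s_t(u)$, from the scalar inequality $s\le s/(1+s)+s^2$, and from $s_{t+r}(u)\le s_t(puq)$ with $r=\tau(1-p)+\tau(1-q)$.

**Definition 2.4.** The *leverage* of $z\in L^2$ relative to $y_1,\dots,y_n\in L^2$ is
$$\ell(z;y_1,\dots,y_n):=\sup_{a\in\mathcal A}\Big\{2\operatorname{Re}\tau(az)-\|az\|_2^2-\sum_{i=1}^n\|ay_i\|_2^2\Big\}.$$

Suppose that $\mathcal A=M_d(\mathbb C)$ and that the arguments are supported in the first column. Then $d\cdot\ell$ is a diagonal entry of the classical hat matrix (Hoaglin and Welsch, 1978). The next lemma extends its familiar properties.

**Lemma 2.5.** *Write $\ell=\ell(z;y_1,\dots,y_n)$ and $S=\sum_iy_iy_i^*$.*

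*(a) The leverage is non-negative and jointly lower semicontinuous. It is unchanged when all arguments are multiplied on the left by one $g\in\mathcal A^\times$.*

*(b) For all $a\in\mathcal A$, $(\operatorname{Re}\tau(az))^2\le\ell\cdot(\|az\|_2^2+\sum_i\|ay_i\|_2^2)$.*

*(c) As $\varepsilon\downarrow0$, $\varphi((S+\varepsilon)^{-1/2}z)$ increases to $\ell$.*

*(d) If $y_0,\dots,y_n$ are i.i.d., then $\mathrm E\,\ell(y_0;y_1,\dots,y_n)\le1/(n+1)$.*

*Proof.* For (a), note that $\ell$ is a supremum of continuous functions, that $a=0$ is allowed, and that $\mathcal Ag=\mathcal A$. For (b), optimize over real multiples of $a$.

Put $D=S+zz^*+\varepsilon$. Subtracting $\varepsilon\|a\|_2^2$ from the expression in braces gives
$$2\operatorname{Re}\tau(az)-\tau(aDa^*)=\|D^{-1/2}z\|_2^2-\|D^{1/2}a^*-D^{-1/2}z\|_2^2.$$
Since $D^{-1/2}$ is bounded, $D^{1/2}\mathcal A$ contains $\mathcal A$ and is dense in $L^2$. The supremum over $a$ is therefore $\tau(z^*D^{-1}z)$. Exchanging suprema shows that this increases to $\ell$ as $\varepsilon\downarrow0$. With $u=(S+\varepsilon)^{-1/2}z$ we have $z^*D^{-1}z=u^*(1+uu^*)^{-1}u$, whose trace is $\varphi(u)$. This proves (c).

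For (d), take $D=\varepsilon+\sum_{i=0}^ny_iy_i^*$. Then $\sum_{i=0}^n\tau(y_i^*D^{-1}y_i)=\tau(1-\varepsilon D^{-1})\le1$. So the leverages of the $n+1$ points, each relative to the others, sum to at most one. They all have the same law. ∎

### 2.3 Comparison of Leverages

Lemma 2.5(d) controls the leverage of a new observation. We need to transfer this bound to any random vector whose covariance is dominated by that of the observations. This is where tail assumptions enter.

**Definition 2.6.** A square-integrable random element $Y$ of $L^2$ is *$\Lambda$-regular* if for all $a,b\in\mathcal A$ and $r>0$, the element $U=aYb$ satisfies
$$\mathrm E\,UU^*\le r\ \text{ and }\ \mathrm E\,U^*U\le r\quad\Longrightarrow\quad \mathrm E\|U\|_4^4\le\Lambda r\,\mathrm E\|U\|_2^2.$$

We will use Talagrand's comparison theorem in the following form. Let $U$ be centred and sub-Gaussian with constant $\beta$, and let $\Gamma$ be a centred Gaussian vector with the same covariance. Then, for a universal constant $C$ and every countable set $F$ of continuous linear functionals,
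$$\mathrm E\sup_{f\in F}|f(U)|^4\le C\beta^4\,\mathrm E\sup_{f\in F}|f(\Gamma)|^4.\tag{4}$$
This combines the majorizing measure theorem (Talagrand, 1987) with the chaining bound for moments (Dirksen, 2015, Theorem 3.2).

**Lemma 2.7.** *Let $Y$ be a centred square-integrable random element of $L^2$.*

*(a) If $Y$ is sub-Gaussian with constant $\beta$, then it is $3C\beta^4$-regular.*

*(b) If $\mathcal A=L^\infty(\Omega;M_k(\mathbb C))$ and $Y$ has kurtosis at most $\kappa$, then it is $k\kappa$-regular.*

*Proof.* Let $U$ and $r$ satisfy the premise in Definition 2.6. Both hypotheses pass from $Y$ to $U$.

(a) Write $\Gamma=\sum_i\gamma_iu_i$ with independent real standard Gaussians $\gamma_i$. Equality of covariances gives $\sum u_iu_i^*\le r$, $\sum u_i^*u_i\le r$ and $\sum\|u_i\|_2^2=\mathrm E\|U\|_2^2$. For a finite sum, Wick's formula gives
$$\mathrm E\|\Gamma\|_4^4=\sum_{i,j}\tau\big(u_iu_i^*u_ju_j^*+u_iu_j^*u_ju_i^*+(u_iu_j^*)^2\big)\le3r\sum_i\|u_i\|_2^2,$$
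since the third trace is bounded in modulus by the second. On the separable space $L^2$, the function $\|\cdot\|_4$ is a supremum of countably many continuous linear functionals. Hence Fatou's lemma extends the bound to infinite sums, and (4) transfers it to $U$.

(b) Here $\tau=\int\operatorname{tr}\,d\nu$, where $\operatorname{tr}$ is the normalized trace and $(\Omega,\nu)$ is a standard probability space. By martingale convergence, for $\nu$-almost every $\omega$ the random matrix $U(\omega)$ is a mean-square limit of averages of $U$ over cells of finite partitions. These averages are bounded linear images of $U$. By Fatou's lemma, $U(\omega)$ therefore has kurtosis at most $\kappa$. Now (2) gives
$$\mathrm E\operatorname{tr}|U(\omega)|^4\le k\,\mathrm E(\operatorname{tr}|U(\omega)|^2)^2\le k\kappa\,(\mathrm E\operatorname{tr}|U(\omega)|^2)^2\le k\kappa r\,\mathrm E\operatorname{tr}|U(\omega)|^2.$$
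Integrating over $\omega$ finishes the proof. ∎

The next lemma is a factorization argument of the kind behind the noncommutative Khintchine inequalities (Pisier and Ricard, 2017; Cadilhac, 2019), carried out by operator scaling (Gurvits, 2004). We use it as a tool and claim no novelty for it. Let $\Delta(a)=\exp\tau(\log|a|)$ be the determinant of Fuglede and Kadison (1952), which is multiplicative on $\mathcal A$ (see Haagerup and Schultz, 2007).

**Lemma 2.8.** *Let $Y$ be $\Lambda$-regular with $\Lambda>0$. Suppose that $Z$ satisfies $\mathrm E\|aZb\|_2^2\le K\,\mathrm E\|aYb\|_2^2$ for all $a,b\in\mathcal A$. Then*
$$\mathrm E\varphi(Z)\le(2K+16\Lambda)\,\mathrm E\varphi(Y).$$

*Proof.* Put $\delta=\mathrm E\varphi(Y)$ and $\lambda=1/(4\Lambda)$. For contractions $a,b\in\mathcal A$ let
$$J(a,b)=\mathrm E\|aYb\|_2^2-2\lambda\log\Delta(a)-2\lambda\log\Delta(b)\in[0,\infty].$$
Note that $J(1,1)<\infty$. Fix $\eta>0$, and call a pair *good* if $J(a,b)\le\inf J+\eta$. We first show that every good pair satisfies
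$$\mathrm E\|aYb\|_2^2\le2\delta+14\eta.\tag{5}$$

Let $U=aYb$, $R=\mathrm E\,UU^*$ and $e=\mathbf 1_{(2\lambda,\infty)}(R)$. Replacing $a$ by $(1-e+e/\sqrt2)a$ lowers the first term of $J$ by $\tau(Re)/2$. It raises the second by $\lambda\tau(e)\log2\le\tau(Re)(\log2)/2$. Since the pair is good, $\mathrm E\|eU\|_2^2=\tau(Re)\le7\eta$. Likewise $\mathrm E\|Ue'\|_2^2\le7\eta$ for $e'=\mathbf 1_{(2\lambda,\infty)}(\mathrm E\,U^*U)$.

The element $U'=(1-e)U(1-e')$ satisfies the premise of Definition 2.6 with $r=2\lambda$. So (3) gives $\mathrm E\|U'\|_2^2\le\delta+\frac12\mathrm E\|U'\|_2^2$. As $\|U\|_2^2\le\|U'\|_2^2+\|eU\|_2^2+\|Ue'\|_2^2$, we obtain (5).

Now take a good pair and minimize over $a$ with $b$ fixed. With $R_b=\mathrm E(Yb)(Yb)^*$ and $A=a^*a$, we must minimize $\tau(AR_b)-\lambda\tau(\log A)$ over $0\le A\le1$. Consider the trace-preserving conditional expectation onto the abelian algebra generated by $R_b$. Applying it to $A$ preserves $\tau(AR_b)$ and, by Jensen's inequality, does not decrease $\tau(\log A)$. Pointwise minimization then shows that $a=\min(1,\lambda/R_b)^{1/2}$ is optimal.

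With this $a$ the pair is still good. The projection $p=\mathbf 1_{[0,\lambda]}(R_b)$ satisfies $pa=p$, and by (5),
$$\lambda\tau(1-p)\le\tau(\min(R_b,\lambda))=\mathrm E\|aYb\|_2^2\le2\delta+14\eta.$$
Next keep $a$ and minimize over $b$. In the same way we obtain a good pair and a projection $q$ with $bq=q$ and $\lambda\tau(1-q)\le2\delta+14\eta$. Since $pYq=p(aYb)q$, (3) and (5) yield
$$\mathrm E\varphi(Z)\le K\,\mathrm E\|pYq\|_2^2+\tau(1-p)+\tau(1-q)\le(K+8\Lambda)(2\delta+14\eta).$$
Letting $\eta\to0$ completes the proof. ∎

## 3 Construction of Invariant Estimators

### 3.1 Invariantly Regularized Variance Norms

Formula (1) suggests writing $x$ as a weighted average of observations with the smallest possible weights. As in the residual method for ill-posed problems, we allow a small error. The task is to measure this error invariantly.

Let $\mathcal A$ be finite. Every separable normal representation of a finite algebra embeds in a countable multiple of its representation on $L^2$. Hence there are central summands $\mathcal A_j$ of $\mathcal A$, repetitions allowed, with faithful normal tracial states $\tau_j$, and contractions
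$$\pi_j:V\to L^2(\mathcal A_j,\tau_j),\qquad j\ge1,$$
which commute with the action of $\mathcal A$ and separate the points of $V$. If $\mathcal A$ is of type I, we choose each $\mathcal A_j$ of the form $L^\infty(\Omega;M_{k_j}(\mathbb C))$. Otherwise we take $\mathcal A_j=\mathcal A$ and set $k_j=1$.

Given observations $X_1,\dots,X_N$, put $n=\lfloor N/4\rfloor$ and
$$y_i=\frac{X_{2i}-X_{2i-1}}{\sqrt2},\qquad y_i'=\frac{X_{2n+2i}-X_{2n+2i-1}}{\sqrt2},\qquad1\le i\le n.$$
We measure a residual $z\in V$ by
$$\rho_n(z):=\sum_{j\ge1}\frac{2^{-j}}{k_j}\,\ell\big(\sqrt n\,\pi_jz;\ \pi_jy_1',\dots,\pi_jy_n'\big).\tag{6}$$
For case (iii) of Theorem 2.3 we instead use
$$\rho_n(z):=\inf\Big\{r\ge0:\ \|az\|^2\le\frac rn\sum_{i=1}^n\|ay_i'\|^2\ \text{ for all }a\in\mathcal A\Big\}.\tag{7}$$

**Definition 3.1.** For $N\ge4$, the *invariantly regularized variance norm* is
$$T_N(x):=\inf\Big\{\Big(\frac1n\sum_{i=1}^nc_i^2\Big)^{1/2}:\ c\in\mathbb R^n,\ \ \rho_n\Big(x-\frac1n\sum_{i=1}^nc_iy_i\Big)\le n^{-1/4}\Big\},$$
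with $\inf\emptyset=\infty$. For $N<4$ we set $T_N=0$.

Both versions of $\rho_n$ are invariant, and jointly lower semicontinuous in $z$ and the data. Thus $T_N$ is $\mathcal A^\times$-invariant. Its sublevel sets are closed by compactness of balls in $\mathbb R^n$, so it is Borel.

### 3.2 Consistency

One half of consistency needs no assumption on the tails.

**Proposition 3.2.** *Let $\mu$ have finite second moment, and let $x_N\to x$ almost surely. With either (6) or (7), $\liminf_NT_N(x_N)\ge\|x\|_{\mu\text{-cov}}$ almost surely.*

*Proof.* Choose a countable set $F$ of functionals of variance at most one with $\sup_{f\in F}f(x)=\|x\|_{\mu\text{-cov}}$. We work on the almost sure event where the averages of $\|y_i\|^2$ and $\|y_i'\|^2$ are bounded in $n$, and $\frac1n\sum f(y_i)^2\to\operatorname{Var}_\mu(f)$ for all $f\in F$.

Suppose that $T_N(x_N)<t<\infty$ along a subsequence. Take admissible $c$ with $\frac1n\sum c_i^2\le t^2$. By Cauchy–Schwarz, the residuals $z_N=x_N-\frac1n\sum c_iy_i$ are bounded. We claim that they tend weakly to zero. For (7) this follows by taking $a=1$. For (6), Lemma 2.5(b) gives, for fixed $j$ and $a\in\mathcal A_j$,
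$$(\operatorname{Re}\tau_j(a\pi_jz_N))^2\le2^jk_jn^{-1/4}\|a\|^2\Big(\|z_N\|^2+\frac1n\sum_i\|y_i'\|^2\Big)\to0.$$
These functionals separate points and so span a dense subspace of $V^*$, which proves the claim. Hence $f(x)=\lim\frac1n\sum c_if(y_i)\le t$ for every $f\in F$. ∎

The other half is where the algebra and the tails must match.

**Theorem 3.3.** *The estimator $T_N$ is consistent in each of the following cases:*

*(i) on $\mathcal P_{\rm sg}$, if $\mathcal A$ is finite and (6) is used;*

*(ii) on $\mathcal P_{\rm kurt}$, if $\mathcal A$ is finite of type I and (6) is used;*

*(iii) on $\mathcal P_4$, if $\mathcal A$ is finite-dimensional and (7) is used.*

*In cases (i) and (ii), if $t=\|x\|_{\mu\text{-cov}}<\infty$ and $s>0$, then*
$$P\big(T_N(x)^2>(1+s)t^2\big)\le\frac{C'}{ns^2}+\frac{C'(1+t^2)}{n^{3/4}},\tag{8}$$
*where $C'$ depends only on $\beta$ or on $\kappa$, respectively.*

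*Proof.* By Proposition 3.2 we only need an upper bound when $t<\infty$. The law of $y=y_1$ is centred and has the same covariance as $\mu$, hence the same variance norm. It belongs to the same class as $\mu$, with $\beta$ unchanged and $\kappa$ replaced by $(\kappa+3)/2$. Take $k$ from (1) for this law, and set
$$c_i=k(y_i),\qquad z=x-\frac1n\sum_ik(y_i)y_i.$$
Then $\frac1n\sum c_i^2\to t^2$. It remains to show that $\rho_n(z)\le n^{-1/4}$ with probability tending to one.

In cases (i) and (ii), let $\kappa'$ bound the kurtosis of $y$. Fatou's lemma gives $\mathrm E\,k(y)^4\le\kappa't^4$. Hence, for all $f\in V^*$,
$$n\,\mathrm Ef(z)^2\le\mathrm E[k(y)^2f(y)^2]\le\kappa't^2\,\mathrm Ef(y)^2.\tag{9}$$
Summing over an orthonormal basis gives $n\,\mathrm E\|Lz\|^2\le\kappa't^2\,\mathrm E\|Ly\|^2$ for every bounded linear map $L$ into a Hilbert space.

Fix $j$, and condition on $y_1',\dots,y_n'$, which are independent of $(z,y)$. Put $S=\sum_i(\pi_jy_i')(\pi_jy_i')^*$ and
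$$Y=(S+\varepsilon)^{-1/2}\pi_jy,\qquad Z=\sqrt n\,(S+\varepsilon)^{-1/2}\pi_jz.$$
By Lemma 2.7, $Y$ is $\Lambda k_j$-regular, with $\Lambda=3C\beta^4$ in case (i) and $\Lambda=\kappa'$ in case (ii). Apply Lemma 2.8 with $K=\kappa't^2$, remove the conditioning, and let $\varepsilon\downarrow0$. Monotone convergence and Lemma 2.5(c),(d) give
$$\mathrm E\,\ell\big(\sqrt n\,\pi_jz;\pi_jy_1',\dots,\pi_jy_n'\big)\le\frac{2\kappa't^2+16\Lambda k_j}{n+1}.$$
Thus $\mathrm E\rho_n(z)\le(2\kappa't^2+16\Lambda)/n$. Markov's inequality for $\rho_n(z)$ and Chebyshev's inequality for $\frac1n\sum c_i^2$ give (8).

In case (iii), let $V_0$ be the closed real span of the support of $y$. Then $z\in V_0$ almost surely. On the finite-dimensional space $\{a|_{V_0}:a\in\mathcal A\}$, the quadratic form $\mathrm E\|ay\|^2$ is positive definite. By the law of large numbers there is $c_0>0$ such that, with probability tending to one,
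$$\frac1n\sum_i\|ay_i'\|^2\ge c_0\|a|_{V_0}\|^2\quad\text{for all }a\in\mathcal A.$$
On this event $\rho_n(z)\le\|z\|^2/c_0$. Hölder's inequality gives $\mathrm E\|k(y)y\|^{4/3}\le t^{4/3}(\mathrm E\|y\|^4)^{1/3}$. Since Hilbert spaces have Rademacher type $4/3$, it follows that $\mathrm E\|z\|^{4/3}=O(n^{-1/3})$. So $\rho_n(z)=O_P(n^{-1/2})$, which suffices. ∎

**Remark 3.4.** The classification also holds for $d_M(x;\mu)$. Let $\bar X$ be the mean of the first $2n$ observations, and use $T_N(x-\bar X)$. The residual gains the term $\mathfrak m-\bar X$. This term lies in $V_0$, is independent of the $y_i'$, and satisfies $n\,\mathrm Ef(\mathfrak m-\bar X)^2\le\mathrm Ef(y)^2$, so the proof changes only in its constants. The counterexamples below are centred and apply unchanged.

## 4 Obstructions to Invariant Estimation

We now prove that each condition in Theorem 2.3 is necessary. Each of the three cases rests on a different mechanism:

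1. The group moves samples so freely that all information on scale is lost.
2. The variance in some direction is carried by rare events.
3. The variance is hidden in a small perturbation of an unknown subspace.

### 4.1 Case 1: Transitive groups, Gaussian laws

A group acts *topologically transitively* if, for any two non-empty open sets, some group element maps a point of the first into the second. The following theorem requires neither exact transitivity nor continuity of the estimator.

**Theorem 4.1.** *Let $W\subset V$ be an infinite-dimensional closed real subspace that is invariant under $G$. Suppose that the diagonal action of $G$ on $W^n$ is topologically transitive for every $n$. Then for every $G$-invariant estimator there are a centred Gaussian law $\mu$ with support $W$ and a vector $x$ with $\|x\|_{\mu\text{-cov}}=1$ such that, for all $N$,*
$$T_N(x;X_1,\dots,X_N)=T_N(2x;X_1,\dots,X_N)\quad\text{almost surely}.$$
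*In particular, the estimator is not consistent for Gaussian laws.*

*Proof.* Let $\mathcal E=\ell^2(\mathbb N;W)$. Finitely supported sequences are dense, so $G$ acts topologically transitively on $\mathcal E$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. For $v\in\mathcal E$, let $\mu_v$ be the law under $\gamma$ of $v\zeta:=\sum_k\zeta_kv_k$, where a divergent sum is read as zero. We show that $\mu=\mu_v$ and $x=v_1$ work for a comeagre set of $v$.

Fix $N$. For $c\in\{1,2\}$ define $F_c(v)\in L^2(\gamma^{\otimes N})$ by
$$F_c(v)(\zeta^1,\dots,\zeta^N)=\arctan T_N(cv_1;v\zeta^1,\dots,v\zeta^N).$$
The map $v\mapsto F_c(v)$ is $G$-invariant. It is Borel by Fubini's theorem and separability. By the topological zero-one law, every invariant Borel subset of $\mathcal E$ is meagre or comeagre (Kechris, 1995, Theorem 8.46). Applying this to the preimages of a countable base shows that $F_c(v)$ equals a fixed element $F_c$ on a comeagre set.

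For $b\in\mathbb R^{N+1}$ with $b_1\ne0$, let $B$ replace the first coordinate of $\zeta$ by $\sum_{k\le N+1}b_k\zeta_k$ and keep the others. This map preserves $\gamma$-null sets. We have $v(B\zeta)=(vB)\zeta$, where
$$vB=(b_1v_1,\ v_2+b_2v_1,\ \dots,\ v_{N+1}+b_{N+1}v_1,\ v_{N+2},\ \dots).$$
Hence $F_c(vB)=F_{cb_1}(v)\circ B$ whenever $c,cb_1\in\{1,2\}$, with $B$ acting on each $\zeta^i$. As $v\mapsto vB$ is a homeomorphism, we can choose $v$ so that $v$ and $vB$ both lie in the relevant comeagre sets. Therefore
$$F_c=F_{cb_1}\circ B\quad\text{almost everywhere}.\tag{10}$$

Take first $b_1=1$. Then $B$ translates the vector of first coordinates $(\zeta_1^i)_{i\le N}$ by $\Xi b'$, where $b'=(b_2,\dots,b_{N+1})$ and $\Xi=(\zeta_k^i)_{i\le N,\,2\le k\le N+1}$. The matrix $\Xi$ is almost surely invertible. By (10) and Fubini's theorem in $b'$, the function $F_c$ does not depend on the first coordinates, up to a null set. Now take $b=(2,0,\dots,0)$. Then (10) gives $F_1=F_2\circ B=F_2$. Intersecting over $N$ gives the asserted identity on a comeagre set.

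Finally, with the convention $0/0=0$,
$$\|v_1\|_{\mu_v\text{-cov}}=\sup_{f\in V^*}\frac{|f(v_1)|}{(\sum_kf(v_k)^2)^{1/2}}\le1.$$
This function of $v$ is lower semicontinuous. It equals one on the dense set of sequences $(v_1,\dots,v_n,0,\dots)$ with $v_1,\dots,v_n$ linearly independent. So it equals one on a dense $G_\delta$ set. Also, for each open ball in $W$, the set of $v$ whose span meets the ball is open and dense. Thus $\mu_v$ has support $W$ for a comeagre set of $v$. ∎

Given an orthonormal basis of $W$, let $SL_\infty=\bigcup_rSL_r(\mathbb R)$ act on finitely many coordinates at a time. This group is transitive on linearly independent $n$-tuples of finitely supported vectors. Such tuples are dense in $W^n$, so Theorem 4.1 applies to it.

**Corollary 4.2.** *If $\mathcal A$ is not finite, no $\mathcal A^\times$-invariant estimator is consistent for all centred Gaussian laws.*

*Proof.* Let $s\in\mathcal A$ be a non-unitary isometry, and let $e_0\in\ker s^*$ be a unit vector. The vectors $e_j=s^je_0$ are orthonormal. The operators $E_{jk}=s^j(1-ss^*)(s^*)^k\in\mathcal A$ are matrix units with $E_{jk}e_l=\delta_{kl}e_j$. So the operators $1+tE_{jk}$, with $j\ne k$ and $t\in\mathbb R$, generate a subgroup of $\mathcal A^\times$ that acts as $SL_\infty$ on the closed real span of the $e_j$. ∎

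### 4.2 Case 2: Infinite-dimensional algebras, bounded laws

We combine the rare-event idea of Bahadur and Savage (1956) with a category argument in the spirit of Dembo and Peres (1994). Let $\Theta=(\mathbb N\cup\{\infty\})^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. We write $\theta^{j\to l}$ for $\theta$ with its $j$-th entry replaced by $l$.

**Lemma 4.3.** *There are no Borel functions $\Phi_N:\Theta\to[0,1]$ with all three of the following properties:*

*(a) $\Phi_N(\theta)\to0$ whenever all entries of $\theta$ are finite;*

*(b) $\Phi_N(\theta)\to1$ whenever some entry is infinite;*

*(c) $\Phi_N(\theta^{j\to l})\to\Phi_N(\theta^{j\to\infty})$ as $l\to\infty$, for all $N$, $j$ and $\theta$.*

*Proof.* By (a), the Borel sets $D_m=\{\theta\in\mathbb N^{\mathbb N}:\sup_{N\ge m}\Phi_N(\theta)\le\frac12\}$ cover $\mathbb N^{\mathbb N}$. One of them is non-meagre, and hence comeagre in a cylinder that fixes $\theta_1,\dots,\theta_{j-1}$ for some $j$. For each $l\in\mathbb N$, the tails $(\theta_{j+1},\theta_{j+2},\dots)$ with $\theta^{j\to l}\in D_m$ form a comeagre set. Choose a tail that lies in all of these sets. By (c), $\Phi_N(\theta^{j\to\infty})\le\frac12$ for all $N\ge m$, which contradicts (b). ∎

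**Proposition 4.4.** *If $\mathcal A$ is infinite-dimensional, no $\mathcal A^\times$-invariant estimator is consistent for all centred laws on the unit ball.*

*Proof.* The algebra contains an infinite sequence of non-zero, mutually orthogonal projections $p_j$. Choose unit vectors $e_j\in p_jV$. For $\theta\in\Theta$, let $\epsilon_j\in\{0,\pm1\}$ be independent and symmetric with $P(\epsilon_j\ne0)=\theta_j^{-2}$. Put
$$X=\sum_j2^{-j}\epsilon_je_j,\qquad x=\sum_{\theta_j<\infty}4^{-j}\theta_j^{-1}e_j+\sum_{\theta_j=\infty}4^{-j}e_j.$$
Let $\mu$ be the law of $X$, and let $\Phi_N(\theta)=P(T_N(x;X_1,\dots,X_N)>2)$. This is Borel in $\theta$.

For every $f\in V^*$ we have $2^{-j}\theta_j^{-1}|f(e_j)|\le\operatorname{Var}_\mu(f)^{1/2}$. So $\|x\|_{\mu\text{-cov}}\le1$ when all $\theta_j$ are finite. If $\theta_j=\infty$, then $p_jX=0$ and $p_jx\ne0$, so the norm is infinite. Consistency would therefore imply (a) and (b) of Lemma 4.3.

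Under $\theta^{j\to l}$, the $j$-th coordinate of all $N$ observations vanishes with probability at least $1-N/l^2$. On that event, the operator $1+(l-1)p_j\in\mathcal A^\times$ maps $x$ and the sample to their counterparts under $\theta^{j\to\infty}$, built from the same remaining coordinates. Invariance gives (c), a contradiction. ∎

### 4.3 Case 3: Type II$_1$ algebras, laws of finite kurtosis

A kurtosis bound excludes the rare events of Case 2. We replace them with the following observation.

**Lemma 4.5.** *Let $Q$ be a uniformly distributed orthogonal projection of rank $l$ on $\mathbb R^{4^l}$, and let $Z$ be an independent $4^l\times l$ standard Gaussian matrix. There is $\sigma_l\in(0,1)$ such that the laws of $QZ$ and $(Q+\sigma_l(1-Q))Z$ are within $1/l$ in total variation.*

*Proof.* The law of $Z_\sigma=(Q+\sigma(1-Q))Z$ is invariant under left multiplication by orthogonal matrices. It is therefore the image of the law of $Z_\sigma^TZ_\sigma$ under a Markov kernel that does not depend on $\sigma$. We have $Z_\sigma^TZ_\sigma=H+\sigma^2H'$ for independent $l\times l$ Wishart matrices $H$ and $H'$. The matrix $H$ has $l$ degrees of freedom, so it has a Lebesgue density on the symmetric matrices. Continuity of translations in $L^1$ gives convergence in total variation as $\sigma\to0$. ∎

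**Proposition 4.6.** *If $\mathcal A$ has a non-zero central summand of type II$_1$, no $\mathcal A^\times$-invariant estimator is consistent for all centred laws of kurtosis at most $9$.*

*Proof.* **Step 1: The laws.** In that summand choose non-zero, mutually orthogonal projections $p_j$, $j\ge1$, and unit vectors $\xi_j\in p_jV$. Replace $p_j$ by the smallest projection of $\mathcal A$ that fixes $\xi_j$. Then $e\xi_j\ne0$ for every non-zero projection $e\in p_j\mathcal Ap_j$. Each corner $p_j\mathcal Ap_j$ is of type II$_1$. By repeated tensor splitting, it contains mutually commuting unital copies of $M_{4^l}(\mathbb C)$ for $l\ge1$.

Fix $\theta\in\Theta$. We describe the construction in the $j$-th corner, suppressing $j$ where possible and writing $1$ for $p_j$. For each $l$, let $Q_l$ be as in Lemma 4.5, viewed in the $l$-th matrix algebra. Let $\zeta_l,h_l$ be standard Gaussian vectors in $\mathbb R^{4^l}$. All these variables, over all $j$ and $l$, are independent. Put
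$$t_l=\frac{2^{j+l}}{\sigma_l},\qquad a_l=1-Q_l+\frac{8^{-l}}{t_l}Q_l,\qquad a=\prod_{l\ge1}a_l.$$
The product converges strongly, since the $a_l$ are commuting positive contractions. Let $s=4^{-j}8^{-\theta_j}$ if $\theta_j<\infty$, and $s=4^{-j}$ otherwise. Define
$$g_l=Q_l\zeta_l+\mathbf 1_{\{\theta_j=l\}}\,\sigma_l(1-Q_l)\zeta_l,\qquad X^{[j]}=s\sum_lt_l\,a\,(g_lh_l^T)\,\xi_j,\qquad x^{[j]}=s\,a\,\xi_j.$$

Fix all the projections $Q_l$ in all corners. We have $\|aQ_l\|\le8^{-l}/t_l$ and $(\mathrm E\|\zeta_lh_l^T\|^2)^{1/2}=4^l$. Hence the series converges absolutely in mean square, and $(\mathrm E\|X^{[j]}\|^2)^{1/2}\le4^{-j}+2^{-j}$. Let $X=\sum_jX^{[j]}$ and $x=\sum_jx^{[j]}$. Let $\mu$ be the law of $X$ for these fixed projections.

Each $f(X)$ is a bilinear form in the $\zeta$'s and the $h$'s. Given the $\zeta$'s, it is a centred Gaussian whose variance $\Upsilon$ is a sum of squares of centred Gaussians. Thus $\mathrm Ef(X)^4=3\,\mathrm E\Upsilon^2\le9(\mathrm E\Upsilon)^2$. So $\mu$ is centred and has kurtosis at most $9$.

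**Step 2: The variance norms.** Suppose that $\theta_j=l<\infty$. For $f\in V^*$, consider the linear form $\psi(B)=f(s\,aB\xi_j)$ on real $4^l\times4^l$ matrices, with Frobenius norm $\|\psi\|_F$. The summands of $X$ are independent, and $g_l$ has covariance at least $\sigma_l^2I$. Therefore
$$\operatorname{Var}_\mu(f)\ge t_l^2\sigma_l^2\|\psi\|_F^2,\qquad |f(x^{[j]})|=|\psi(I)|\le2^l\|\psi\|_F\le2^{-j}\operatorname{Var}_\mu(f)^{1/2}.$$
So $\|x\|_{\mu\text{-cov}}\le1$ when all $\theta_j$ are finite.

Suppose instead that $\theta_j=\infty$, and let $e=\prod_l(1-Q_l)$ in the $j$-th corner. For a normal tracial state $\tau$ on that corner, $\tau(1-e)\le\sum_ll\,4^{-l}<1$. Hence $e\ne0$. Since $ea=e$ and $eQ_l=0$, we have $eX=0$, whereas $ex=s\,e\xi_j\ne0$. So $\|x\|_{\mu\text{-cov}}=\infty$.

Now draw the projections once, and then draw $N$ independent observations from $\mu$. Let $\Phi_N(\theta)$ be the probability that $T_N(x;X_1,\dots,X_N)>2$ in this experiment. The construction is jointly measurable, so $\Phi_N$ is Borel. By dominated convergence over the projections, consistency would imply (a) and (b) of Lemma 4.3.

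**Step 3: The coupling.** Let $l\ge N$. We compare $\theta^{j\to l}$ with $\theta^{j\to\infty}$, marking objects of the latter experiment by a tilde. By Lemma 4.5, we can couple the $N$ copies of $g_l$ in the $j$-th corner with those of $\tilde g_l$ so that they all agree with probability at least $1-1/l$. Extend this coupling to $Q_l$ and $\tilde Q_l$ using their conditional laws. Let the two experiments share all other projections and all other vectors $g$ and $h$.

The element $a_l$ is invertible in the corner, and $\tilde a=\tilde a_la_l^{-1}a$. On the event of agreement, the operator
$$(1_V-p_j)+(\tilde s/s)\,\tilde a_la_l^{-1}\in\mathcal A^\times$$
therefore maps $(x,X_1,\dots,X_N)$ to $(\tilde x,\tilde X_1,\dots,\tilde X_N)$. Invariance gives $|\Phi_N(\theta^{j\to l})-\Phi_N(\theta^{j\to\infty})|\le1/l$. This is (c), which contradicts Lemma 4.3. ∎

*Proof of Theorem 2.3.* Sufficiency is Theorem 3.3. Necessity in (i) is Corollary 4.2, and in (iii) it is Proposition 4.4. For (ii), an algebra that is not finite of type I is either not finite or has a non-zero summand of type II$_1$. In the first case Corollary 4.2 applies, since Gaussian laws have kurtosis at most $3$. The second case is Proposition 4.6. ∎

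## 5 Applications to Multivariate Time Series

### 5.1 Attainable Invariances

All three levels of the classification occur for familiar transformations of signals. The estimators apply to real-valued data by viewing them as complex-valued.

**Example 5.1 (Constant mixing).** The algebra $M_d(\mathbb C)$ acts on $L^2([0,1];\mathbb C^d)$ by mixing the channels. This invariance is attainable under a fourth moment alone.

**Example 5.2 (Gains and filters).** The operators $x(t)\mapsto A(t)x(t)$ with $A\in L^\infty([0,1];M_d(\mathbb C))$ form an infinite-dimensional algebra that is finite of type I. The same holds in discrete time and, by the Fourier transform, for time-invariant filters on $\ell^2(\mathbb Z;\mathbb C^d)$. Each of these invariances is attainable for all laws of finite kurtosis, but not for all bounded laws.

**Example 5.3 (Delays and Doppler shifts).** On $L^2(\mathbb R)$, the unit delay and multiplication by $e^{2\pi i\vartheta t}$, with $\vartheta$ irrational, generate a factor of type II$_1$ (Rieffel, 1981). Invariance under its invertible elements is attainable for all sub-Gaussian laws, but not for all laws of finite kurtosis.

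### 5.2 Unattainable Invariances

Theorem 4.1 also covers groups that do not come from an algebra. In this subsection all spaces are real.

**Corollary 5.4.** *No estimator that is consistent for all centred Gaussian laws is invariant under any of the following:*

*(a) the single operator $Ax=x\circ\phi$ on $L^2[0,1]$, where $\phi\ne\mathrm{id}$ is an increasing $C^1$-diffeomorphism of $[0,1]$;*

*(b) all invertible diagonal operators together with all invertible convolutions on $\ell^2(\mathbb Z)$;*

*(c) all orthogonal operators on an infinite-dimensional $V$, together with one invertible operator $A$ that is not a multiple of an orthogonal operator.*

*Proof.* In each case let $G$ be the generated group. We verify the hypothesis of Theorem 4.1.

(a) Let $I$ be a component of $\{t:\phi(t)\ne t\}$, and let $W=L^2(I)$. For $t\in I$, the iterates $\phi^m(t)$ tend to the endpoints of $I$ as $m\to\pm\infty$. Hence $A^mu\to0$ in both directions for $u\in C_c(I)^n$, by dominated convergence. For two such tuples, $u+A^{-m}u'\to u$ and $A^m(u+A^{-m}u')\to u'$. This proves topological transitivity; the argument is Kitai's criterion (see Bayart and Matheron, 2009).

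(b) Let $\bar G$ be the norm closure of $G$ among the invertible operators. The set of $B$ with $e^{tB}\in\bar G$ for all real $t$ is closed under commutators. It contains the diagonal matrix units $E_{kk}$ and all powers of the shift $Se_k=e_{k+1}$. For $j\ne k$ it therefore contains $[E_{jj},[S^{j-k},E_{kk}]]=E_{jk}$. So $\bar G\supset SL_\infty$, and topological transitivity passes from $\bar G$ to $G$.

(c) Choose a unit vector $u$ that is not an eigenvector of $AA^*$. Conjugating the reflection along $u$ by $A$ shows that $G$ contains
$$v\mapsto v-2\langle v,A^*u\rangle A^{-1}u.$$
This is a non-orthogonal reflection of the plane spanned by $A^*u$ and $A^{-1}u$, and it fixes the orthogonal complement. By the singular value decomposition, $G$ contains $g=\operatorname{diag}(t,1/t)$ on that plane for some $t>1$. As $R$ ranges over the rotations of the plane, $\|g^mRg^m\|$ covers $[1,t^{2m}]$. A second use of the singular value decomposition shows that $G$ contains $SL_2(\mathbb R)$ on the plane. Conjugating by orthogonal operators gives all elementary matrices, and hence $SL_\infty$. ∎

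With scalar $\mathcal A$, the estimator based on (7) is invariant under all non-zero multiples of orthogonal operators. By (c), this group is maximal among the groups that admit a consistent invariant estimator.

### 5.3 Discussion

In finite dimensions, one estimator carries every linear invariance of the Mahalanobis distance. In infinite dimensions there is no largest attainable group: gains and filters are each admissible, while the group they generate is not. The invariance of an estimator is therefore a modelling choice, and the available choices depend on the tails of the data.

Our results concern exact invariance and pointwise consistency. The finite-sample bound (8) is one-sided, and we have not studied the numerical evaluation of $T_N$. A necessary and sufficient condition for arbitrary groups of operators remains open.
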